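# The Exact Rate of Delta-convex Fitting in Convex Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Delta-convex fitting (DCF) estimates a Lipschitz convex function by solving a convex program over a farthest-point partition of the covariates. Its known rate is $n^{-2/(d+2)}$, while the minimax rate is $n^{-4/(d+4)}$. We determine, up to logarithmic factors, how much of this gap the program can close. For $d\ge5$, we construct a problem with bounded covariate density on which it cannot beat $n^{-3/(d+2)}$, even if an oracle chooses the partition size and all penalties after seeing the data. The bound also covers convex least squares and its Lipschitz-constrained and ridge-penalized versions. Conversely, under any bounded density, weakly regularized DCF attains this rate with its default partition, and it is near-minimax for $d\le4$. Without a density bound, the original rate cannot be improved.

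## 1 Introduction

We study the estimation of a convex function from $n$ independent and identically distributed observations
$$Y_i=f_*(X_i)+\xi_i,\qquad X_i\sim P,\qquad i\in[n].$$
The distribution $P$ has a density on $\Omega=[-1,1]^d$, and $f_*$ is convex and $\lambda_*$-Lipschitz on $\mathbb R^d$. Given $X_i$, the noise $\xi_i$ is centered and $\sigma$-subgaussian. The loss is $\|f-f_*\|_P^2=\int(f-f_*)^2dP$, and the minimax rate is $n^{-4/(d+4)}$ (Balázs et al., 2015; Han and Wellner, 2016).

Balázs (2026) introduced DCF for Lipschitz regression and, building on Balázs (2022), adapted it to this setting in his Section 6.2. The adaptation is tractable and does not need $\lambda_*$, but it inherits the Lipschitz rate $n^{-2/(d+2)}$. The loss could come from the analysis, the partition size, the penalties, or the shape of the fitted pieces. We show that for bounded densities and $d\ge5$, the best exponent obtainable by changing any of these is $3/(d+2)$. Note that
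$$\frac2{d+2}<\frac2d<\frac3{d+2}<\frac4{d+4}\qquad(d\ge5).$$

The exponent $2/d$ is that of the convex least squares estimator (LSE). Kur et al. (2024) proved its suboptimality using a piecewise affine approximation of a quadratic. Wang (2026) removed the logarithmic factors by adding curvature and smooth perturbations to such a function. Our construction for fine partitions borrows both ideas. Wang also showed that binning before fitting makes Lipschitz least squares minimax optimal. Our results show that in convex regression the partitioning of DCF repairs the LSE only partly.

Senapati and Blanchet (2026) retained the rate $n^{-2/d}$ for a ridge-penalized program with fewer constraints. Near-minimax rates are attained by non-convex max-affine least squares (Balázs et al., 2015) and, for known design density, by the different method of Kur and Putterman (2022). We know of no earlier lower bound that holds across partitions and penalties.

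Throughout, $d$ is fixed and $n$ is large. The notation $\lesssim$, $\asymp$ and $O(\cdot)$ hides constants, and $\tilde O(\cdot)$ also hides powers of $\ln n$. "With high probability" means with probability $1-O(1/n)$.

## 2 The Algorithm and Its Rates

### 2.1 DCF for Convex Regression

Farthest-point clustering starts from any sample point and repeatedly adds the sample point farthest from those already chosen (Gonzalez, 1985). Stopping after $K\in[n]$ steps gives centers $c_1,\dots,c_K$ and Voronoi cells $C_1,\dots,C_K$. We call this a *partition*. Its *radius* is $h=\max_i\min_k\|X_i-c_k\|$, and its centers are at least $h$ apart. Almost surely there are at most $n^2$ partitions.

Fix $p\in\{1,2,\infty\}$ and attach to each center a *piece*
$$g_k(x)=b_k+u_k^\top(x-c_k)+v_k\|x-c_k\|_p,\qquad w_k=(u_k,v_k).$$
We impose either $v_k=0$ for all $k$, or $v_k\ge0$ for all $k$. The second option is an extended convex class of Balázs (2026), and all results hold for both. Let $g$ equal $g_k$ on $C_k$, and let $\mathcal L_n(g)=\frac1n\sum_i(g(X_i)-Y_i)^2$. Consider
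$$\min_g\ \mathcal L_n(g)+\Lambda\big(\max_k\|w_k\|\big)+\theta_2\sum_k\|w_k\|^2\quad\text{such that }g_l(c_k)\le b_k\text{ for all }k,l. \tag{1}$$
Here $\theta_2\ge0$, and $\Lambda:[0,\infty)\to[0,\infty]$ is nondecreasing with $\Lambda(0)=0$. A minimizer $g_n$ gives the estimator $f_n=\max_kg_{n,k}$. With $K=n$, this family contains the LSE, its Lipschitz-constrained version (Mazumder et al., 2019), and its ridge version (Chen and Mazumder, 2024).

DCF uses the adaptive farthest-point clustering (AFPC) rule, which stops at the first $K\ge\min\{nh^2/R^2,\,n^{d/(d+2)}\}$. Here $R$ is the largest distance of a covariate from the covariate mean. It takes $\Lambda(t)=\theta_1(t-\theta_0)_+^2$, and with high probability its parameters satisfy
$$0\le\theta_0=O(\ln^{3/2}n),\quad\theta_1\asymp K/n,\quad\theta_2\le\theta_1/K,\quad1\le\theta_3=O(\ln n). \tag{2}$$

DCF then optionally refines $f_n$ within the same class, deletes the pieces that are maximal at no sample point, and adds a constant. The final estimator $f_n^+$ has sample mean $\bar Y$ and slope norms at most $(1+\theta_3)\max_k\|w_k\|$, and it satisfies
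$$\mathcal L_n(f_n^+)\le\mathcal L_n(f_n)+\theta_2\sum_k\|w_k\|^2 \tag{3}$$
(Balázs, 2026, Eq. 8 and Lemma 6).

### 2.2 Lower and Upper Bounds

The main result limits every way of tuning (1).

**Theorem 1.** *Let $d\ge5$ and let the noise be standard Gaussian. For every large $n$ there are a distribution $P$ with density at most $1$ and a convex $9d$-Lipschitz $f_*$ with the following property. With high probability, simultaneously for all partitions, all $\Lambda$ and $\theta_2$, and all minimizers of (1),*
$$\|f_n-f_*\|_P^2\gtrsim n^{-3/(d+2)}/\ln^4n.$$

**Proof.** See Section 3.4. ∎

The default partition already attains this exponent.

**Theorem 2.** *Let $d\ge1$ and let $P$ have density at most a constant $M$. Run DCF with AFPC and (2), with any refinement. With high probability, both $f=f_n$ and $f=f_n^+$ satisfy*
$$\|f-f_*\|_P^2=\tilde O\Big(n^{-4/(d+4)}+n^{-3/(d+2)}+\theta_2K+\theta_1(\lambda_*-\theta_0)_+^2\Big).$$

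**Proof.** See Section 3.5. ∎

The last result shows that the density bound cannot be dropped, and that the exponent $3/(d+2)$ also appears under the uniform design.

**Theorem 3.** *Let $d\ge2$ and run DCF with AFPC and (2), without refinement. For every large $n$ there is a convex $1$-Lipschitz $f_*$ for which the following hold with high probability, for both $f=f_n$ and $f=f_n^+$.*

*(a) For some $P$ and standard Gaussian noise, $\|f-f_*\|_P^2\gtrsim n^{-2/(d+2)}/\ln^4n$.*

*(b) For uniform $P$ and Gaussian noise with $\sigma=1/\ln n$, $\|f-f_*\|_P^2\gtrsim n^{-3/(d+2)}$.*

**Proof.** See Section 3.6. ∎

### 2.3 Discussion of the Bounds

Take $\theta_0=\ln n$ and $\theta_2=(R/n)^2$, the weaker of the two ridge values in the experiments of Balázs (2026). The last two terms of Theorem 2 are then negligible. Hence DCF is near-minimax for $d\le4$, and polynomially faster than the LSE for $d\ge5$. Balázs asks when the norm feature improves on max-affine fits. Theorems 1 and 2 show that it does not improve the optimal exponent of (1).

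Two effects explain the exponent. Cells of radius $h$ that cross a bend of $f_*$ incur squared error $h^3$. The program can also lower its empirical risk by about $h^{2-d/2}/\sqrt n$ through fitting noise, and it distorts flat regions of $f_*$ to do so. The two effects balance at $h=n^{-1/(d+2)}$, the radius chosen by AFPC.

Theorem 1 concerns the convex program. It cannot extend to arbitrary non-convex refinements, since global max-affine least squares with a suitable $K$ is near-minimax.

## 3 Analysis

Set $r=n^{-1/(d+2)}$. We write $P_n$, $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical measure, inner product and norm. Boxes and cubes are axis-parallel, and $e_1,\dots,e_d$ is the standard basis.

### 3.1 Technical Preparations

By the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1), with high probability
$$|P_n(Q)-P(Q)|\le P(Q)/2+C\ln(n)/n\quad\text{for all boxes }Q. \tag{4}$$

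For a partition, let $\zeta\in\mathbb R^n$ be the orthogonal projection of $\xi$ onto the functions that are a piece on each cell, with $v_k$ of either sign. Then $\langle\xi,g\rangle_n=\langle\zeta,g\rangle_n$ for such $g$, also on any union of cells. Each cell contributes at most $d+2$ dimensions. So with high probability, $\|\xi\|_n\lesssim1$ and
$$\sum_{X_i\in C_k}\zeta_i^2\lesssim\sigma^2\ln n\quad\text{for all cells of all partitions.} \tag{5}$$

Let $\mathcal V\subset\mathbb R^n$ be a finite set determined by the covariates, and let $\chi\in\{\xi,\zeta\}$. Outside an event of probability $n^{-10}$,
$$|\langle\chi,V\rangle_n|\lesssim\|V\|_n\sqrt{(\ln|\mathcal V|+\ln n)/n}\quad\text{for all }V\in\mathcal V. \tag{6}$$
By *chaining* we mean applying (6) to the differences between successive sup-norm covers at dyadic accuracies. The convex $L$-Lipschitz functions bounded by $L\ell$ on a cube of side $\ell$ have a sup-norm $\epsilon$-cover of log-cardinality $O((L\ell/\epsilon)^{d/2})$ (Bronshtein, 1976).

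If $g$ is feasible for (1), then $g_k$ touches $f=\max_lg_l$ from below at $c_k$. Hence $\partial g_k(c_k)\subseteq\partial f(c_k)$, and in particular $u_k\in\partial f(c_k)$. The next lemma therefore bounds $f-g\ge0$.

**Lemma 4.** *Let $f$ be convex and $L$-Lipschitz on $\mathbb R^d$, and fix $A\ge1$. Let $Q$ range over the cubes of a grid of mesh $s$ that meet a cube of side $\ell\ge s$. Define*
$$\omega_Q=\sup\{f(x)-f(c)-y^\top(x-c):\ x\in Q,\ \|c-x\|\le As,\ y\in\partial f(c)\}.$$
*Then $\omega_Q\lesssim Ls$ and $s^d\sum_Q\omega_Q\lesssim L\ell^{d-1}s^2$.*

**Proof.** The first claim follows from Lipschitz continuity. Put $t=d(2A+1)s$ and
$$D(z)=\sum_j\big(f(z+te_j)+f(z-te_j)-2f(z)\big).$$
Fix $z\in Q$ and subtract from $f$ an affine function supporting it at $z$. Then $0\le f\le D(z)$ on the $\ell_1$-ball of radius $t$ around $z$, which contains $x$ and $2c-x$. Since $y^\top(c-x)\le f(2c-x)-f(c)$, we get $\omega_Q\le2D(z)$.

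The integral of the $j$th term of $D$ over any segment parallel to $e_j$ telescopes to at most $2Lt^2$. Integrating over $z$ proves the second claim. ∎

### 3.2 Coarse Partitions

Let $\alpha=3/(d+2)$. Define the even function $\kappa$ by $\kappa(0)=0$ and
$$\kappa'(s)=1-\big(r/(r+s)\big)^\alpha,\qquad s\ge0.$$
It is convex, nonnegative and $1$-Lipschitz, and $\kappa(s)\gtrsim|s|-r$. Its curvature is spread over all scales above $r$, so no cell boundary can be aligned with it. Let $S_a=\{x\in\Omega:|x_1|\le a\}$.

**Lemma 5.** *Let $d\ge2$, let $a\le1$, and fix $A\ge1$. Suppose that on $S_a$ the density of $P$ is a constant $\mu\ge1/A$ and $f_*(x)=\kappa(x_1)$. Suppose also that $|f_*|\le A$ on $\Omega$ and that the noise is Gaussian with $\sigma\le1$. With high probability, for every partition with*
$$r/A\le h\le a/\ln^2n,\qquad\sigma^2\ln^2n\le A\mu(h/r)^d,$$
*every minimizer of (1), for any penalties, satisfies $\|f_n-f_*\|_P^2\gtrsim\mu r^3$.*

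**Proof.** Write $f=f_n$, $g=g_n$ and $E=f-f_*$. For a small constant $\epsilon$, set $\beta=\epsilon(r/h)^\alpha$ and $\delta=\beta h\gtrsim\epsilon r$. Implicit constants do not depend on $\epsilon$. Suppose, for a contradiction, that
$$\int_{S_a}E^2\,dx\le\epsilon^{d+2}r^3=\beta^{d+2}h^3. \tag{7}$$

*Pointwise bounds.* Let $S'=\{x:|x_1|\le a/2+h,\ |x_j|\le1-\beta\text{ for }j\ge2\}$. Jensen's inequality on the box centered at $x$ with half-sides $\delta,\beta,\dots,\beta$, together with (7), gives
$$E\le2\delta\quad\text{on }S'. \tag{8}$$
We claim that also
$$E\ge-\delta\quad\text{on }S_{a/2}. \tag{9}$$
Otherwise take $x$ with $E(x)<-\delta$, and join it to $(x_1+\delta,0,\dots,0)$. By convexity of $f$ and (8), $E\le-\delta/2$ on the first tenth of this segment. Each such point $y_0$ lies on a slice of constant first coordinate, on which $E$ is convex. Integrating $\delta/2\le E(y)-2E((y+y_0)/2)$ over the slice shows that $E^2$ has integral $\gtrsim\delta^2$ there. Thus $\int_{S_a}E^2\gtrsim\beta^3h^3$, contradicting (7) for small $\epsilon$.

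Now $f(0)\le2\delta$, while $f\gtrsim a$ on the two slices $|x_1|=a/2$. Convexity along rays from the origin gives $f\gtrsim a$ on $\Omega\setminus S_{a/2}$. In particular, all $b_k\ge-h$.

*A feasible direction.* Put $t=4h$ and $\phi(y)=y+ste^{-y/t}$. For small $s>0$, the function $\phi$ is convex and $0\le\phi'\le1$ on $[-h,\infty)$. Replace each $g_k$ by $\phi(b_k)+\phi'(b_k)(g_k-b_k)$. This increases no slope norm, and it preserves feasibility because
$$\phi(b_l)+\phi'(b_l)(g_l(c_k)-b_l)\le\phi(b_l)+\phi'(b_l)(b_k-b_l)\le\phi(b_k).$$
Letting $s\to0$, optimality yields
$$\langle Y-g,\Delta\rangle_n\le0,\qquad\Delta=e^{-b_k/t}(t+b_k-g)\ \text{ on }C_k. \tag{10}$$
Comparison with the zero function gives $\|Y-g\|_n+\|g\|_n\lesssim1$. Cells with $c_k\notin S_{a/2}$ have $b_k/t\gtrsim\ln^2n$, so they contribute $O(n^{-2})$ to (10).

On the other cells, let $\rho=f_*-g$, $\nu=t+b_k-\kappa(x_1)$ and $\Gamma=e^{-\kappa(x_1)/t}$. By (9), $\nu\ge2h$ at the sample points. After replacing $\xi$ by $\zeta$, the summand in (10) is
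$$\Gamma e^{1-\nu/t}(\rho+\zeta)(\rho+\nu)\ \ge\ \Gamma e^{1-\nu/t}\Big[(\rho\nu+\rho^2/2)-\zeta^2/2-|\zeta|\nu\Big]. \tag{11}$$

*Negative terms.* We always have $\rho\nu+\rho^2/2\ge-\nu^2/2$. On $S'$ this quantity is at least $-2\delta\nu$, because $\rho\ge-E\ge-2\delta$. Also $\nu^je^{-\nu/t}\lesssim h^j$ for $j\le2$. Hence the negative terms of (11) are at most a constant times
$$\Gamma\big(\delta h+h^2\mathbb 1_{\Omega\setminus S'}+\zeta^2+h|\zeta|\big).$$
Use $\Gamma\lesssim e^{-c|x_1|/h}$ and sum over strips of width $h$, each of which involves $O(h^{1-d})$ cells. Restricted to the present cells, (4) and (5) give
$$P_n\Gamma\lesssim\mu h,\qquad P_n(\Gamma\mathbb 1_{\Omega\setminus S'})\lesssim\mu\beta h,\qquad P_n(\Gamma\zeta^2)\lesssim\frac{\sigma^2h^{1-d}\ln n}{n}=o(\mu h\delta^2).$$
By the Cauchy–Schwarz inequality, the negative terms total $O(\mu h^2\delta)$.

*Positive terms.* By (4), every point of $\{0\}\times[-\frac14,\frac14]^{d-1}$ is within $2h$ of a center. So there are $\gtrsim h^{1-d}$ centers with $|c_{k,1}|\le2h$ and $|c_{k,j}|\le1/2$ for $j\ge2$. For these, $e^{-b_k/t}\gtrsim1$ by (8). Evaluating $g_k\le f$ at $c_k\pm e_2/4$ and using (8) and (9) gives $v_k\le12\delta$.

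On the open ball of radius $h/2$ around $c_k$, which lies in $C_k$, the function $\rho$ is thus within $o(\delta)$ of the convex function
$$\tilde\rho(x)=\kappa(x_1)-b_k-u_k^\top(x-c_k).$$
On this ball $\kappa''\gtrsim\delta/(\epsilon h^2)$, and $\tilde\rho(c_k)\ge-2\delta$. For small $\epsilon$, one of the points $y=c_k\pm he_1/4$ therefore has $\tilde\rho(y)\gtrsim\delta/\epsilon$. By convexity, the same bound holds on a half-space whose boundary passes through $y$. So $\rho\gtrsim\delta/\epsilon$ on a cube of side $\asymp h$ inside $C_k$.

By (4), the terms $\rho\nu$ on these cubes contribute $\gtrsim\mu h^2\delta/\epsilon$. For small $\epsilon$ this exceeds all the negative terms, contradicting (10). ∎

### 3.3 Fine Partitions

Let $d\ge5$. Choose $\ell$ with $1/(2\ell)$ an integer and $\ell^4\asymp r^3/\ln n$. Tile $[\frac12,1]^d$ by cubes of side $\ell$, and let $Z$ be the set of their midpoints. Define
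$$m_z(x)=\tfrac12\|x\|^2-\tfrac12\|x-z\|^2+8d(x_1-\tfrac38),\qquad f_*(x)=\max\Big\{\kappa(x_1),\ \max_{z\in Z}m_z(x)\Big\}.$$
Each $m_z$ is affine with slope $s_z=z+8de_1$. So $f_*$ is convex and $9d$-Lipschitz. It equals $\kappa(x_1)$ on $S_{1/4}$ and $m_z$ on the tile of $z$.

The *island* $I_z$ and its *core* $J_z$ are the cubes centered at $z$ with sides $\ell/(2d)$ and $\ell/(4d)$. Put $\tau=\ln^{-3}n$. Let the density of $P$ be proportional to $1$ on $S_{1/4}$ and on the cores, to $\tau$ on each $I_z\setminus J_z$, and to $0$ elsewhere. This density is at most $1$. The noise is standard Gaussian.

For a constant $0<\beta<1/(16d)$, the *rim* of $I_z$ consists of its points within $\beta\ell$ of its boundary. A center in $I_z$, together with its cell, is called *rim* or *inner* according to whether it lies in the rim.

Consider a partition with $h\le r\ln^{2/d}n$, and set
$$H=\max\{h,(\ln^4(n)/n)^{1/d}\},\qquad\gamma=H^{2-d/2}/\sqrt n,\qquad\bar K=\min\{n,h^{-d}\}.$$
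Then $H/\ell\le n^{-c}$ and $\gamma\gtrsim\ell^4$. The sample points of an island belong to cells centered in that island. For smooth $W$, let $\overline W$ equal, on each cell, the tangent plane of $W$ at the center.

**Lemma 6.** *Fix $T,C_0\ge1$ and $\beta$. With high probability, the following hold for all such partitions and all $z\in Z$, with implicit constants depending only on $d$.*

*(a) There is a smooth convex $W_z$ with $0\le W_z\lesssim T\ell^2$ and $\|\nabla W_z+T\ell e_1\|\lesssim\ell$ on $I_z$, such that the inner cells of $I_z$ contribute $\gtrsim\ell^d\gamma$ to $\langle\xi,\overline W_z\rangle_n$.*

*(b) The rim cells of $I_z$ contribute $o(\ell^d\gamma)$ to $\langle\xi,g\rangle_n$, uniformly over feasible $g$ whose pieces on these cells satisfy $|b_k|\le C_0\ell^2$ and $\|w_k\|\le C_0\ell$.*

*(c) The island has $\gtrsim\ell^d\bar K$ inner centers and $\lesssim\beta\ell^d\bar K$ rim centers.*

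**Proof.** (a) Take a smooth $\varphi$ supported in the unit ball, equal to a positive constant on the ball of radius $1/2$, and with Hessian norm at most $1$. Place $\asymp(\ell/H)^d$ disjoint balls of radius $5H$ in $J_z$, with midpoints $y_j$. Put $\varphi_j(x)=16H^2\varphi((x-y_j)/(4H))$ and
$$W_z(x)=\|x-z\|^2+T\ell(\ell+z_1-x_1)+\sum_j\operatorname{sign}\big(\langle\xi,\overline\varphi_j\rangle_n\big)\varphi_j(x).$$
This function is convex and obeys the stated bounds.

On the sample, the $\overline\varphi_j$ have disjoint supports contained in inner cells. Moreover, $\overline\varphi_j\asymp H^2$ at the $\gtrsim nH^d$ sample points within $H$ of $y_j$. Given the covariates, the variables $\langle\xi,\overline\varphi_j\rangle_n$ are thus independent Gaussians with standard deviations $\gtrsim H^d\gamma$. Their absolute values sum to $\gtrsim\ell^d\gamma$ outside an event of probability $\exp(-n^{c})$.

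By (6), the first two terms of $W_z$ contribute at most a constant times
$$T\ell^2\sqrt{\ell^d\ln(n)/n}=T\ell^d\gamma\,(H/\ell)^{d/2-2}\sqrt{\ln n}=o(\ell^d\gamma).$$
A union bound over partitions and islands proves (a).

(b) Here constants may depend on $C_0$. Let $F$ be the maximum of the rim pieces. It is convex, $O(\ell)$-Lipschitz, and $O(\ell^2)$ on $I_z$.

Let $Q$ be a grid cube of side $H$ containing a sample point of a rim cell. It misses the core, so $P_n(Q)\lesssim\tau H^d$ by (4). Its sample points belong to $O(\ln n)$ cells: this follows from separation if $H=h$, and otherwise $Q$ contains only $O(\ln n)$ sample points. By (5),
$$P_n(|\zeta|\mathbb 1_Q)\lesssim\sqrt{\tau H^d\ln^2(n)/n}=H^{d-2}\gamma/\sqrt{\ln n}.$$

Take $F'$ from a Bronshtein cover with $|F-F'|\le H^2$ on $I_z$. Lemma 4 gives $\sum_Q(\omega_Q+H^2)\lesssim\ell^dH^{2-d}$. So the rim contribution to $\langle\zeta,g-F'\rangle_n$ is $O(\ell^d\gamma/\sqrt{\ln n})$.

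For $\langle\zeta,F'\rangle_n$, chain from accuracy $\ell^2$ down to $H^2$. The link at accuracy $\epsilon$ contributes at most a constant times
$$\epsilon\sqrt{\tau\ell^d/n}\,(\ell^2/\epsilon)^{d/4}\sqrt{\ln n}.$$
As $d>4$, the sum is dominated by $\epsilon\asymp H^2$ and is $O(\ell^d\gamma/\ln n)$.

(c) The rim bound follows from separation and (4). Split each core into cubes of side $\asymp n^{-1/d}$, each of which is occupied with probability $\gtrsim1$. Occupancy indicators are negatively associated and obey Chernoff's bound (Dubhashi and Ranjan, 1998). So with high probability every core has $\gtrsim n\ell^d$ occupied cubes. Each is within $h$ of an inner center, and one center is within $h$ of $O(1+nh^d)$ of them. ∎

### 3.4 Proof of Theorem 1

Use the problem of Section 3.3. We choose a large constant $T$, and then small constants $\epsilon,\beta,\eta$, in this order. Implicit constants depend only on $d$. Write $f=f_n$ and $g=g_n$, and suppose that
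$$\|f-f_*\|_P^2\le\eta^2\tau\ell^4. \tag{12}$$
Since $\tau\ell^4\asymp r^3/\ln^4n$, it suffices to derive a contradiction.

The functions $E_z=f-m_z$ are convex. Call $z$ *accurate* if $\int_{I_z}E_z^2\le\eta\ell^{d+4}$. By (12), all but an $O(\eta)$ fraction of $Z$ is accurate.

On the concentric half of a ball of radius $s$, a convex function and $s$ times its subgradients are bounded by a constant times its mean absolute value on the ball (Evans and Gariepy, 2015, Theorem 6.7). For small $\eta$, every accurate island therefore satisfies, off its rim,
$$|E_z|\le\epsilon\ell^2,\qquad\|y\|\le\epsilon\ell\ \text{ for all }y\in\partial E_z. \tag{13}$$
Call $z$ *good* if $z$ and its $2d$ neighbors $z\pm\ell e_j$ belong to $Z$ and are accurate. At least half of $Z$ is good.

**Case 1: $h>r\ln^{2/d}n$.** At every point, $g_k$ has a subgradient on the convex surface $u_k+v_k\mathbb S$, where $\mathbb S$ is the unit sphere of the norm dual to $\|\cdot\|_p$. This surface passes within $\epsilon\ell$ of $O(\ell^{1-d})$ of the points $s_z$. By (13), one piece can thus be maximal at only $O(\ell^{1-d})$ accurate points $z$.

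It follows that $K\gtrsim1/\ell$, and hence $h\lesssim\ell^{1/d}$ by separation. Lemma 5 applies with $a=1/4$ and gives a loss $\gtrsim r^3$, contradicting (12).

**Case 2: $h\le r\ln^{2/d}n$.** We construct a feasible $g'$ with no larger penalty and smaller empirical risk.

*Construction.* For every inner center $c_k$ of a good island $I_z$, define the *new piece*
$$g_k'(x)=g_k(x)+\epsilon W_z(c_k)+\epsilon\nabla W_z(c_k)^\top(x-c_k).$$
By (13), $\|u_k-s_z\|+v_k\lesssim\epsilon\ell$. So $u_k'$ and all subgradients of $g'_k$ equal $s_z-\epsilon T\ell e_1+O(\epsilon\ell)$, and
$$|g_k'(x)-m_z(x)|\lesssim T\epsilon\ell\,(\ell+\|x-z\|)\quad\text{on }\mathbb R^d. \tag{14}$$

A center $x\notin I_z$ has $\|x-z\|_\infty\ge3\ell/4$. Let $z'$ be the neighbor of $z$ in the direction of the largest coordinate of $x-z$. Then
$$m_{z'}(x)-m_z(x)=\ell\|x-z\|_\infty-\ell^2/2\ge\ell\|x-z\|_\infty/3.$$
By (13) at $z'$, also $f(x)\ge m_{z'}(x)-\epsilon\ell(\ell+\|x-z'\|)$. Together with (14), this gives $g_k'(x)<f(x)$ when $\epsilon T$ is small.

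Let $F$ be the maximum of $f$ and all new pieces. We have just shown that $F=f$ at the centers outside good islands, and there we keep the old pieces. At an inner center of a good island, $F(c_k)=g_k'(c_k)$ because $W_z$ is convex and nonnegative on $I_z$, and there we use the new piece. At a rim center of a good island, we keep the old piece if $F(c_k)=f(c_k)$. Otherwise we use a tangent plane at $c_k$ of a new piece attaining $F(c_k)$.

Every chosen piece lies below $F$ and touches it at its own center. The resulting $g'$ is therefore feasible.

*Rim pieces.* Let $c_k$ be a rim center of a good island. By (13), $E_z(c_k)\ge-O(\ell^2)$ and $E_z(z\pm\ell e_j)\le\ell^2$. Since $\|c_k-z\|_1\le\ell/4$, convexity gives $E_z(c_k)\le\ell^2$. The subgradient inequality at the points $z\pm\ell e_j$ bounds every element of $\partial E_z(c_k)$ by $O(\ell)$. Thus $\|u_k-s_z\|+v_k\lesssim\ell$. Both $g-m_z$ and $g'-m_z$ satisfy the conditions of Lemma 6(b), with $C_0$ depending only on $d$.

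*The penalties do not increase.* As $s_{z,1}\ge1$, every changed piece in $I_z$ has
$$\|w_k'\|^2\le\|s_z\|^2-2\epsilon T\ell+O(\epsilon\ell).$$
The old inner pieces have $\|w_k\|^2\ge\|s_z\|^2-O(\epsilon\ell)$. For large $T$, every changed squared norm is at least $\epsilon\ell$ below every old inner one in the same island. In particular, the largest slope norm does not increase.

At a rim center the squared norm increases by at most $O(\ell)$. By Lemma 6(c), each good island changes $\sum_k\|w_k\|^2$ by at most $(C\beta-c\epsilon)\ell^{d+1}\bar K$. This is negative for small $\beta$.

*The empirical risk decreases.* At the sample points of changed cells, $|g'-f_*|\lesssim T\epsilon\ell^2$. Summing Lemma 6(a) and (b) over the $\gtrsim\ell^{-d}$ good islands gives $\langle\xi,g'-g\rangle_n\gtrsim\epsilon\gamma\gtrsim\epsilon\ell^4$. Hence
$$\mathcal L_n(g')-\mathcal L_n(g)=\|g'-f_*\|_n^2-\|g-f_*\|_n^2-2\langle\xi,g'-g\rangle_n\le(CT^2\epsilon^2-c\epsilon)\ell^4<0$$
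for small $\epsilon$. This contradicts the optimality of $g$.

None of the events used depends on the penalties or on the minimizer, which completes the proof. ∎

### 3.5 Proof of Theorem 2

Assume $f_*(0)=0$ without loss of generality. Put
$$\Psi=n^{-4/(d+4)}+r^3,\qquad\Pi=\theta_2K+\theta_1(\lambda_*-\theta_0)_+^2.$$

*Slopes.* The AFPC rule gives $K\le r^{-d}+1$. It also gives $h^2\lesssim K/n$, either directly or, when $K\ge r^{-d}$, through the packing bound $K\lesssim h^{-d}$.

Let $g_*$ consist of tangent planes of $f_*$ at the centers. It is feasible, and its penalty is $O(\Pi)=O(K/n)$. Optimality of $g_n$ yields
$$\|g_n-f_*\|_n^2+\theta_1\big(\max_k\|w_k\|-\theta_0\big)_+^2\le\|g_*-f_*\|_n^2+O(\Pi)+2\langle\zeta,g_n-g_*\rangle_n. \tag{15}$$
We have $\|g_*-f_*\|_n\le2\lambda_*h$, and $\|\zeta\|_n^2\lesssim K\ln(n)/n$ by (5). The Cauchy–Schwarz inequality then gives
$$\max_k\|w_k\|\le\theta_0+O(\sqrt{\ln n}). \tag{16}$$
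This step uses no density bound.

The constant term of (1) is not penalized, so $P_ng_n=\bar Y$. It follows that $f_n$ and $f_n^+$ belong to the class $\mathcal M$ of maxima of at most $K$ pieces, centered at the $c_k$, with parameters bounded by a deterministic $L=\tilde O(1)$.

*The gap between $f_n$ and $g_n$.* By (4), cubes $Q$ of side $r$ have $P_n(Q)\lesssim r^d$. Since $h\lesssim r$, this forces $K\gtrsim r^{-d}$, and it also gives $R\gtrsim1$. AFPC did not stop at step $K-1$, so its centers are at least $R\sqrt{(K-1)/n}\gtrsim r$ apart.

The sample points in $Q$ thus belong to $O(1)$ cells, and (5) gives $P_n(|\zeta|\mathbb 1_Q)=\tilde O(r^{d+1})$. Lemma 4 with $s=r$ now yields, for $(f,g)=(f_n,g_n)$ and for $(f,g)=(f_*,g_*)$,
$$\|f-g\|_n^2+|\langle\zeta,f-g\rangle_n|=\tilde O\Big(\sum_Q\big(r^d\omega_Q^2+r^{d+1}\omega_Q\big)\Big)=\tilde O(r^3). \tag{17}$$

*Chaining.* For $1/n\le\epsilon\le1$, Bronshtein's bound and a grid on the parameters give $\epsilon$-covers of $\mathcal M$ of log-cardinality $\tilde O(\min\{\epsilon^{-d/2},r^{-d}\})$. Chain from $\epsilon_0=n^{-2/(d+4)}$ down to $1/n$. Each link contributes
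$$\tilde O\big(\epsilon\min\{\epsilon^{-d/4},r^{-d/2}\}/\sqrt n\big).$$
This is $\tilde O(\epsilon_0^2)$ for $d\le4$. For $d>4$ it is largest at $\epsilon=r^2$, where it equals $\tilde O(r^3)$. By (6), the coarsest cover contributes $\tilde O(\epsilon_0(\|f-f_*\|_n+\epsilon_0))$. Hence, for $\chi\in\{\xi,\zeta\}$ and all $f\in\mathcal M$,
$$|\langle\chi,f-f_*\rangle_n|\le\tfrac1{16}\|f-f_*\|_n^2+\tilde O(\Psi). \tag{18}$$

*Conclusion.* Write $g_n-g_*=(g_n-f_n)+(f_n-f_*)+(f_*-g_*)$ in (15). Then (17), and (18) with $\chi=\zeta$, give $\|f_n-f_*\|_n^2=\tilde O(\Psi+\Pi)$. Inequality (3), and (18) with $\chi=\xi$, give the same bound for $f_n^+$.

Finally, take a nonrandom $\epsilon_0$-cover of the convex functions that are $O(L)$-Lipschitz and $O(L)$-bounded on $\Omega$. By Bernstein's inequality, with high probability all its elements $f$ satisfy
$$\|f-f_*\|_P^2\le2\|f-f_*\|_n^2+\tilde O(\epsilon_0^{-d/2}/n).$$
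Since $\epsilon_0^{-d/2}/n=\epsilon_0^2\le\Psi$, the theorem follows. ∎

### 3.6 Proof of Theorem 3

Let $f_*(x)=\kappa(x_1)$, and let $P$ be the equal mixture of the uniform distributions on $\Omega$ and on $S_a$. Take $a=r\ln^4n$ for (a) and $a=1$ for (b). The density on $S_a$ is $\mu\asymp1/a$.

By (4), every point of $\Omega$ is within $s\asymp(\ln(n)/n)^{1/d}=o(r)$ of the sample. As AFPC has $K\le r^{-d}+1$ and $h\lesssim r$, it follows that $h\asymp r$. Lemma 5 gives $\|f_n-f_*\|_P^2\gtrsim\mu r^3$, which proves both claims for $f_n$.

By (16), the slopes are at most $L=O(\ln^{3/2}n)$. Deleting pieces preserves the values at all sample points. Lemma 4 at mesh $s$ therefore bounds the squared $L_2(P)$ change caused by deletion by $O(\mu L^2s^3)=o(\mu r^3)$.

The added constant is $-P_n(f_n-g_n)$, which is $O(\mu Lr^2)$ by Lemma 4 at mesh $r$. Its square is $o(\mu r^3)$ because $\mu rL^2\to0$. So both claims also hold for $f_n^+$. ∎

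## 4 Conclusions

Over unrestricted designs, the exponent $2/(d+2)$ of convex DCF is exact. Over bounded densities, it improves to $\min\{4/(d+4),\,3/(d+2)\}$ under weak ridge regularization. No choice of partition size, penalty or norm feature in (1) improves it further.

Two questions remain open. Theorem 1 uses a design with gaps, and we have not proved its analogue for all $K$ under the uniform design. Theorem 2 also gives no improvement for the stronger ridge value $\theta_2=R^2/n$ used by Balázs (2026).
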